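# On the Price of Dropping Faithfulness in Conditional-Independence-Based Discovery of Sparse Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant conditional independence tests can correct errors that violations of faithfulness cause in a learned graph. The sparsest permutation algorithm does this with exponentially many tests, some of which condition on almost all variables. We determine how many tests are needed for graphs with $n$ nodes and in-degree at most $d$. For positive distributions, we show that either every such graph that passes its tests of order below $2d$ is Markovian, or no such graph is Markovian. Hence $n^{2d+1}$ tests find all Markovian graphs of in-degree at most $d$, without any form of faithfulness. The exponent is optimal up to an additive constant, as finding even one of these graphs can require $\Omega(n^{2d-7})$ tests. For Gaussian distributions, the optimal exponent for finding a sparsest graph is $d$, again up to an additive constant. Without positivity, $2^{\Omega(\sqrt n)}$ tests are necessary already for $d=3$.

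## 1 INTRODUCTION

Under faithfulness, a sparse directed acyclic graph (DAG) can be learned from few conditional independence (CI) tests. For $n$ nodes and in-degree at most $d$, it suffices to run $O(n^2+nd^22^d)$ of them (Mokhtarian et al., 2021). But an algorithm that relies on so few tests can be misled by a single independence that the graph does not explain.

The sparsest permutation (SP) algorithm of Raskutti and Uhler (2018) lies at the other extreme. It only assumes that the true graph is, up to Markov equivalence, the unique Markovian DAG with the fewest edges. In exchange, it consults all $\binom n2 2^{n-2}$ tests. Its authors suggested a trade-off between statistical assumptions and computational effort.

Faller and Janzing (2025) interpret additional tests as the redundancy of an error-correcting code. They point out that some tests add nothing, because their outcome follows from earlier tests by the laws of probability. They prove a correction guarantee for spanning trees, show that it does not carry over to DAGs, and discuss SP as a decoder for DAGs.

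This leaves two questions. Which held-out tests suffice to corroborate a DAG? And how much redundancy does it take to correct the errors that SP corrects? The following example shows the mechanism behind our answers.

**Example 1 (noisy sum).** Let $X_1,\dots,X_k$ be independent fair bits, with $k\ge3$. Set $S_1=X_1$ and $S_j=S_{j-1}+X_j+\epsilon_j$ modulo 2, where the noise bits are independent and equal 1 with probability $\eta<1/2$. Consider the candidate DAG with ordering
$$X_1,\dots,X_k,\ S_k,\ S_2,\dots,S_{k-1}$$
in which $S_k$ has no parents and every other node has its true parents.

The mistake lies at $S_k$, but it is hard to see there, since $S_k$ is independent of any $k-1$ of its predecessors. If $\eta>0$, the mistake also affects the last node, where it is easy to see:
$$S_{k-1}\not\perp S_k\mid S_{k-2},X_{k-1},X_k .$$
If $\eta=0$, this trace disappears, because $S_{k-1}$ is then a function of its parents.

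We will see that under positivity and sparsity, the *last* node at which a graph fails always has such a witness of low order.

**Contributions** We show that

- a sparse DAG that passes a short list of low-order tests is Markovian, provided that some sparse DAG is (Theorem 1),
- polynomially many tests therefore retain the guarantee of SP for sparse graphs (Theorem 2),
- our number of tests is optimal up to an additive constant in the exponent, and positivity cannot be dropped (Theorems 3–5).

For fixed $d$, the number of tests needed to find a sparsest Markovian DAG of in-degree at most $d$ is as follows.

| Distributions | Necessary | Sufficient |
|---|---|---|
| faithful (Mokhtarian et al., 2021) | $\Omega(n^2)$ | $O(n^2)$ |
| Gaussian, $d\ge2$ | $\Omega(n^{d-1})$ | $n^{d+2}$ |
| positive, $d\ge5$ | $\Omega(n^{2d-7})$ | $n^{2d+1}$ |
| arbitrary, $d=3$ | $2^{\Omega(\sqrt n)}$ | $\binom n22^{n-2}$ (all tests) |

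For infinite state spaces, the third row includes a mild integrability condition.

## 2 REDUNDANCY OF HIGH-ORDER CIs

**Notation** Let $\mathbf V$ be a set of $n$ variables with distribution $P$. A *test* asks whether $X\perp Y\mid\mathbf Z$ for two variables $X,Y$ and a set $\mathbf Z$. Its *order* is $|\mathbf Z|$. Except in Proposition 1, tests report the independences of $P$ exactly. The errors to be corrected are thus violations of faithfulness, and we place no bound on their number.

For $d\ge1$, let $\mathcal D_d$ be the set of DAGs over $\mathbf V$ in which every node has at most $d$ parents. The number of children is unrestricted. We write $\mathrm{PA}_H(W)$ for the parents of $W$ in $H$, and $\mathrm{Pre}(W)$ for its predecessors in a given topological ordering.

A DAG $H$ is *Markovian* if all its d-separations are independences of $P$. For any topological ordering, this is equivalent to
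$$W\perp \mathrm{Pre}(W)\setminus \mathrm{PA}_H(W)\mid \mathrm{PA}_H(W)\qquad\text{for all }W\in\mathbf V \tag{1}$$
(Lauritzen, 1996). A Markovian DAG $G$ satisfies the *sparsest Markov representation* (SMR) assumption if every Markovian DAG that is not Markov equivalent to $G$ has more edges.

### 2.1 Local tests

**Definition 1 (regular distribution).** $P$ is *regular* if it has a positive density $p$ with respect to a product of $\sigma$-finite measures, and for all disjoint $\mathbf S,\mathbf T\subseteq\mathbf V$ the marginal log-density $\log p_{\mathbf S\cup\mathbf T}$ is integrable under $P_{\mathbf S}\otimes P_{\mathbf T}$.

Every positive distribution on a finite state space is regular. So is every non-degenerate Gaussian, and every density that is bounded away from zero and infinity.

**Definition 2 (local tests).** Let $H\in\mathcal D_d$ and fix a topological ordering. The *local tests* of $H$ are
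$$W\perp Y\mid \mathrm{PA}_H(W)\cup\mathbf C ,$$
where $Y$ and the elements of $\mathbf C$ are distinct members of $\mathrm{Pre}(W)\setminus\mathrm{PA}_H(W)$, and $|\mathbf C|\le d-1$. We say that $H$ *passes* if all these independences hold for some topological ordering.

There are at most $n^{d+1}$ local tests for a given ordering, and each has order at most $2d-1$. Every Markovian graph in $\mathcal D_d$ passes. Our main result is a converse.

**Theorem 1 (local testability).** Let $P$ be regular, and suppose that some $G\in\mathcal D_d$ is Markovian. Then every $H\in\mathcal D_d$ that passes is Markovian.

The proofs are collected in Appendix A. The graph $G$ need not be known, faithful or minimal, and its ordering may be unrelated to that of $H$.

The idea is to inspect the nodes of $H$ from last to first. Marginalising a variable usually creates interactions of higher order. But marginalising a last node that satisfies (1) only divides the density by a factor on $d+1$ variables. The remaining distribution therefore still has low-order interactions, and low-order tests suffice to check its last node.

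**Corollary 1 (all or nothing).** Let $P$ be regular. Either every DAG in $\mathcal D_d$ that passes is Markovian, or no DAG in $\mathcal D_d$ is Markovian.

Faller and Janzing (2025) call a statement *P-redundant* if the previous tests imply it in every distribution. Corollary 1 exhibits a large amount of such redundancy within the class of regular distributions. Once we know the tests of order below $2d$ and have verified (1) for one graph, every independence of every other passing graph follows, whatever its order.

## 3 ERROR DETECTION AND CORRECTION

### 3.1 Error detection

In practice, a DAG is often checked by testing each node against one non-descendant at a time, given its parents (Textor et al., 2016; Eulig et al., 2025). This does not establish the Markov property. For instance, two fair bits and their noisy sum pass these checks for the empty graph.

Theorem 1 says that it suffices to consider $d$ predecessors at a time, provided that the data come from some network in $\mathcal D_d$. These tests involve few variables, so they can also be run on samples of moderate size. Let $\delta(X,Y\mid\mathbf Z)$ be the total variation distance between $P_{XY\mathbf Z}$ and $P_{\mathbf Z}P_{X\mid\mathbf Z}P_{Y\mid\mathbf Z}$.

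**Proposition 1 (strength of the witness).** Suppose that each variable has at most $\kappa$ values, and that some $G\in\mathcal D_d$ is Markovian with all conditional probabilities at least $\rho\in(0,1)$. Let $\gamma>0$ be such that, for every non-Markovian $H\in\mathcal D_d$ and every topological ordering of it, the last violated statement in (1) has conditional mutual information at least $\gamma$. Put
$$\lambda=\frac{\gamma}{d(d+2)\,n\log(1/\rho)} .$$
Then each such graph and ordering has a local test with $\delta\ge\lambda$.

Further, let each test accept independence when its empirical $\delta$ is below $\lambda/2$. With
$$N\ge 50\lambda^{-2}\big(\kappa^{2d+1}+(2d+1)\log n+\log(1/\eta)\big)$$
independent samples, the passing graphs are exactly the Markovian graphs in $\mathcal D_d$ with probability at least $1-\eta$.

The margin $\gamma$ concerns one statement for each wrong graph and ordering. All other dependences may be arbitrarily weak or absent.

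### 3.2 Error correction

Corollary 1 suggests the following decoder.

1. Run all tests of order at most $2d-1$.
2. From their results, compute the list of all graphs in $\mathcal D_d$ that pass.
3. If the list is non-empty, check (1) for one of its graphs. Return the list if this check succeeds, and the empty list otherwise.

**Theorem 2 (error correction in sparse DAGs).** For every regular $P$, the decoder uses at most $n^{2d+1}$ tests and returns exactly the Markovian graphs in $\mathcal D_d$.

In particular, suppose that $G^*\in\mathcal D_d$ satisfies the SMR assumption. Then the non-adaptive tests of step 1 determine the Markov equivalence class of $G^*$, as that of any passing graph with the fewest edges.

The first statement assumes nothing about a true graph. The decoder reports when the sparsity hypothesis is false, so running it for $d=1,2,\dots$ also finds the smallest feasible in-degree.

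The second statement is the guarantee of SP. The same applies to any other rule that chooses among the Markovian graphs in $\mathcal D_d$, such as minimising the number of parameters.

## 4 LOWER BOUNDS ON THE REDUNDANCY

One might hope to save most of these tests by choosing them adaptively, or by allowing large conditioning sets. The next results exclude this. They apply to adaptive, randomised algorithms that may use tests of any order and must succeed with probability at least $2/3$. We count tests in the worst case.

**Theorem 3 (the exponent $2d$ is necessary).** Let $d\ge5$ and $m=\lfloor (n-2d-1)/(2d-7)\rfloor\ge2$. Suppose that an algorithm outputs a Markovian graph in $\mathcal D_d$ for every positive distribution on a finite state space that has one. Then it needs at least $\frac23m^{2d-7}-1$ tests, and it must use tests of order at least $2d-8$.

Informally, the algorithm has to guess both the parents of one node and a second set, of about the same size, from which these parents separate it. Guessing only one of the two sets correctly has no visible effect.

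For Gaussian distributions the second set is unnecessary, since independence from each variable of a set implies independence from the whole set. This halves the exponent.

**Theorem 4 (Gaussian distributions).** For non-degenerate Gaussian distributions, $n^{d+2}$ tests determine all Markovian graphs in $\mathcal D_d$.

Conversely, let $d\ge2$ and $n\ge2d-1$. Suppose that an algorithm recovers the Markov equivalence class of $G^*$ whenever $P$ is a non-degenerate Gaussian and $G^*\in\mathcal D_d$ satisfies SMR. Then it needs at least $\frac23\binom{n-d}{d-1}-1$ tests.

The upper bound here is folklore. The lower bound proves a form of the trade-off suggested by Raskutti and Uhler (2018). Together with Theorem 2, it shows that weakening faithfulness to SMR raises the number of tests from $O(n^2+nd^22^d)$ to $n^{\Theta(d)}$.

The proof also bears on corroboration. An algorithm that stays well below the bound will, with high probability, only see answers that agree with one fixed, wrong DAG in $\mathcal D_d$.

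Finally, deterministic relations can hide an error from every polynomial set of tests.

**Theorem 5 (positivity is necessary).** Let $r\ge4$ and $n\ge\binom{r+1}2+3r+1$. Suppose that an algorithm outputs a Markovian graph in $\mathcal D_3$ for every distribution on a finite state space that has one. Then it needs at least $\frac232^r-1$ tests. For the largest admissible $r$, this is $2^{\sqrt{2n}-O(1)}$.

## 5 RELATED WORK

The view of CI-tests as a code, and the notion of P-redundancy, are due to Faller and Janzing (2025). Harviainen et al. (2026) study oracles that give a bounded number of arbitrary wrong answers. In our setting, any number of answers may disagree with the true graph, but all answers come from one distribution.

Bounds on the number of tests under faithfulness are given by Mokhtarian et al. (2021) and Franquesa Monés et al. (2026). Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what low-order tests reveal about a faithful graph. Marx et al. (2021) weaken faithfulness to allow interactions among triples, and Lam et al. (2022) give greedy relaxations of SP. We are not aware of an earlier polynomial bound on the number of tests under SMR for general positive distributions.

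The closest precedent for Theorem 1 concerns undirected models. Bresler (2015) and Hamilton et al. (2017) show that in a Markov random field with low-order interactions, an incomplete neighbourhood is exposed by a small set of further variables. This corresponds to one step of our induction. Our version of that step is the classical argument that a log-linear distribution is determined by its marginals (Csiszár, 1975). The additional observation is that the step can be repeated along the ordering of any sparse candidate DAG.

Score-based methods can compare all graphs in $\mathcal D_d$ using the numerical entropies of sets of at most $d+1$ variables (see, e.g., Friedman and Yakhini, 1996). A CI-test only reports whether a quantity vanishes, so this does not imply Theorem 2. Theorems 3 and 5 show that the restriction is costly. It roughly doubles the exponent for positive distributions, and it rules out polynomial bounds in general.

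## 6 DISCUSSION AND LIMITATIONS

For sparse networks and regular distributions, the high-order tests of SP are redundant. Tests of order below $2d$ retain its guarantee, and they tell us which other sparse graphs explain the data.

Our bounds count tests. Step 2 of the decoder is a combinatorial search for which we claim no polynomial running time, and finding a smallest Markovian network is NP-hard even with an independence oracle (Chickering et al., 2004). Nor can tests certify that the sparsest graph is the causal one. This remains the content of the SMR assumption.

The distributions in Theorems 3 and 5 have state spaces that grow with $n$, and we do not claim that they satisfy SMR. Under SMR alone, we thus locate the optimal exponent only between $d-1$ and $2d+1$. Finally, Proposition 1 assumes a margin, and all our results assume that there are no hidden variables in the sparse network.

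## A OMITTED PROOFS

### A.1 Upper bounds

We repeatedly use the chain rule for conditional independence: $W\perp\{Y_1,\dots,Y_k\}\mid\mathbf A$ holds if and only if $W\perp Y_i\mid\mathbf A\cup\{Y_1,\dots,Y_{i-1}\}$ holds for all $i$.

**Proof of Theorem 1.** Fix an ordering for which $H$ passes. We prove (1) by induction from the last node to the first. Suppose that it holds for all nodes after $W$, and put
$$\mathbf A=\mathrm{PA}_H(W),\qquad \mathbf R=\mathrm{Pre}(W),\qquad \mathbf U=\mathbf R\cup\{W\},\qquad \mathbf T=\mathbf V\setminus\mathbf U .$$

The induction hypothesis gives $p=p_{\mathbf U}\prod_{V\in\mathbf T}p(x_V\mid x_{\mathrm{PA}_H(V)})$. The density also factorises according to $G$. By positivity, we have almost everywhere
$$\log p_{\mathbf U}(x_{\mathbf U})=\sum_{V\in\mathbf V}\log p(x_V\mid x_{\mathrm{PA}_G(V)})-\sum_{V\in\mathbf T}\log p(x_V\mid x_{\mathrm{PA}_H(V)}). \tag{2}$$
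Each summand involves at most $d+1$ variables, and the left side does not involve $x_{\mathbf T}$. Integrating $x_{\mathbf T}$ against $P_{\mathbf T}$ therefore gives
$$\log p_{\mathbf U}=\sum_j f_j,$$
where $f_j$ is a function of a set $\mathbf F_j\subseteq\mathbf U$ of size at most $d+1$. By regularity, each $f_j$ is $P$-integrable.

Let $Q$ be the distribution of $\mathbf U$ with density $q=p_{\mathbf R}(x_{\mathbf R})\,p(x_W\mid x_{\mathbf A})$. Then
$$\log\frac{p_{\mathbf U}}q=\sum_jf_j-\log p_{\mathbf R}-\log p(x_W\mid x_{\mathbf A}). \tag{3}$$
By construction, $P$ and $Q$ have the same marginals on $\mathbf R$ and on $\mathbf A\cup\{W\}$.

They also agree on each $\mathbf F_j$. To see this, let $\mathbf B=\mathbf F_j\setminus(\mathbf A\cup\{W\})$. If $W\notin\mathbf F_j$, then $\mathbf F_j\subseteq\mathbf R$. Otherwise $|\mathbf B|\le d$, so the local tests and the chain rule give $W\perp\mathbf B\mid\mathbf A$. The marginal of $P$ on $\mathbf A\cup\mathbf B\cup\{W\}$ then has density $p_{\mathbf A\cup\mathbf B}\,p(x_W\mid x_{\mathbf A})$, which is also the marginal density of $Q$.

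Thus every term on the right of (3) has the same finite expectation under $P$ and $Q$. Hence
$$\mathrm{KL}(P_{\mathbf U}\|Q)+\mathrm{KL}(Q\|P_{\mathbf U})=\mathbb E_P\log\frac{p_{\mathbf U}}q-\mathbb E_Q\log\frac{p_{\mathbf U}}q=0 .$$
So $P_{\mathbf U}=Q$, which is (1) for $W$. ∎

Corollary 1 is a restatement of Theorem 1.

**Proof of Proposition 1.** Let $W$ be the last node that violates (1). Equations (2) and (3) still hold, and the conditional mutual information of the violated statement equals $\mathrm{KL}(P_{\mathbf U}\|Q)$. Therefore
$$\gamma\le\mathrm{KL}(P_{\mathbf U}\|Q)+\mathrm{KL}(Q\|P_{\mathbf U})=\sum_j(\mathbb E_Pf_j-\mathbb E_Qf_j).$$

Sampling along $G$ shows that every assignment to $k$ variables has probability at least $\rho^k$. So each of the at most $n$ terms that come from $H$ ranges over an interval of length at most $(d+1)\log(1/\rho)$. For each of the $n$ terms from $G$, the length is at most $\log(1/\rho)$. It follows that on some $\mathbf F_j$, necessarily containing $W$, the marginals of $P$ and $Q$ have total variation distance at least $d\lambda$.

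Write $\mathbf F_j\setminus(\mathbf A\cup\{W\})=\{Y_1,\dots,Y_k\}$, where $k\le d$. The triangle inequality gives
$$d\lambda\le\tfrac12\mathbb E\big\|P_{W\mid\mathbf A,Y_1,\dots,Y_k}-P_{W\mid\mathbf A}\big\|_1\le\sum_{i=1}^k\delta(W,Y_i\mid\mathbf A,Y_1,\dots,Y_{i-1}).$$
One of these local tests has $\delta\ge\lambda$.

For the second claim, apply Hoeffding's inequality to each event on each set of $\min(n,2d+1)$ variables. With probability at least $1-n^{2d+1}2^{\kappa^{2d+1}}e^{-N\lambda^2/50}\ge1-\eta$, all these empirical marginals are within $\varepsilon=\lambda/10$ of the truth in total variation.

In $P_{X\mathbf Z}P_{Y\mid\mathbf Z}$, replacing the first factor by its estimate then costs at most $\varepsilon$, and replacing the second costs at most $2\varepsilon$. So each empirical $\delta$ is within $4\varepsilon<\lambda/2$ of its true value. All true independences are accepted, and all the witnesses above are rejected. ∎

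**Proof of Theorem 2.** Step 1 uses at most $\binom n2(n-1)^{2d-1}$ tests. By the chain rule, step 3 uses at most $\binom n2$. The total is at most $n^{2d+1}$. Correctness follows from Corollary 1, because all Markovian graphs in $\mathcal D_d$ pass.

If $G^*\in\mathcal D_d$ satisfies SMR, Theorem 1 shows that the list from step 2 consists of Markovian graphs. It contains $G^*$, so its sparsest members are Markov equivalent to $G^*$. ∎

### A.2 Tools for the lower bounds

**Lemma 1 (hidden parameter).** Let $(P_\theta)_{\theta\in\Theta}$ be a finite family. Suppose that every test has a default answer that is correct for all but at most one $\theta$, and that every output is correct for at most one $\theta$. Then an algorithm that succeeds with probability at least $2/3$ on each $P_\theta$ needs at least $\frac23|\Theta|-1$ tests.

*Proof.* Fix the random bits of an algorithm that uses at most $q$ tests, and run it with the default answers. For all but at most $q$ parameters, this is its actual run. The output of this run is correct for at most one parameter. For uniformly random $\theta$, the success probability is thus at most $(q+1)/|\Theta|$. ∎

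We use two further standard facts.

*Components.* We build distributions from independent *components*, as in Geiger and Pearl (1993). In each component, some variables hold random values and the others are constant. Each variable is the tuple of everything it holds. Conditional mutual information is additive, so an independence holds if and only if it holds in every component. A product of positive components is positive.

*Removal orders.* By (1), a Markovian graph in $\mathcal D_d$ corresponds to an order of removing the variables, namely a reversed topological ordering. Each removed variable must be independent of the remaining ones given at most $d$ of them, its parents. Call two remaining variables *neighbours* if they are dependent given all other remaining variables. By weak union, every neighbour of a variable at the time of its removal must be one of its parents.

All sums of bits are modulo 2. A *noisy copy* of a bit is obtained by flipping it with probability $1/4$, independently of everything else.

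### A.3 Positive distributions

**Proof of Theorem 3.** Put $r=d-3\ge2$. We use the following $(2d-7)m+2d+1$ variables, and let any further variables be independent fair bits:

- two special variables $W,W'$,
- *hubs* $C_j$ and *relays* $R_{jk}$, for $1\le j\le r-1$ and $1\le k\le m$,
- *terminals* $T_{ik}$, for $1\le i\le r$ and $1\le k\le m$,
- *lock variables* $F_0,\dots,F_{d-1},K_1,K_2,K_3$.

Relays with the same first index form a *group*, and so do terminals. A parameter $\theta$ selects one relay $R_j^*$ and one terminal $T_i^*$ from each group. Thus $|\Theta|=m^{2r-1}=m^{2d-7}$.

*Two kinds of components.* In a *parity on $\mathbf S$ through a hub*, the hub holds a uniform vector of bits, indexed by $\mathbf S$ and with sum zero. Each member of $\mathbf S$ holds a noisy copy of its entry. The members of any proper subset of $\mathbf S$ are mutually independent. Two members are dependent given $\mathbf Z$ if $\mathbf Z$ contains all other members and not the hub.

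In a *broadcast from a hub*, the hub holds independent fair bits $h_1,\dots,h_r$, and each terminal in group $i$ holds a noisy copy of $h_i$. A *receiver* holds a noisy copy of $h_1+\dots+h_r$, or a noisy copy of another receiver's bit. Let $X$ be a receiver and $T$ a participating terminal. We need two properties.

- **(B1)** If $\mathbf Z$ contains the hub, or $\mathbf Z\cup\{T\}$ contains no participating terminal of some group, then $X\perp T\mid\mathbf Z$ in this component.
- **(B2)** If neither condition holds and $\mathbf Z$ contains no receiver, then $X\not\perp T\mid\mathbf Z$.

For (B1), note that $T$ is independent of everything else given the hub. If instead some $h_i$ is unobserved, the receivers are jointly independent of the observed terminals.

For (B2), the conditional mean of $(-1)^X$ given the observed terminals is a positive multiple of
$$\prod_i\mathbb E\big[(-1)^{h_i}\mid\text{observed copies of }h_i\big].$$
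All factors are positive when all copies are 0, and flipping the copy held by $T$ strictly decreases one of them.

*The distribution.* The following components do not depend on $\theta$.

- **(a)** For each pair $(W,C_j)$, $(W,R_{jk})$, $(C_j,R_{jk})$, $(C_j,T_{ik})$, $(W,W')$, $(W,K_l)$ and $(W',K_l)$, one member holds a fair bit and the other a noisy copy.
- **(b)** For each hub and each terminal $T$, the variables $W$ and $T$ hold independent fair bits, and the hub holds a noisy copy of their sum.
- **(c)** For each hub, it holds a fair bit and every terminal holds a noisy copy.
- **(d)** For each terminal $T$ and all $j$, $i$ and $k\ne k'$, there is a parity on $\{W,T,R_{jk},R_{jk'}\}$ through $C_j$, and a parity on $\{W,T\}\cup\{T_{ik},T_{ik'}\}$ through $C_1$.
- **(e)** For each relay $R_{jk}$, there is a broadcast from $C_j$ with receiver $R_{jk}$.
- **(f)** For each terminal group $i$ and each $F\in\{F_0,F_i\}$, a fair bit is passed along the chain $W',T_{i1},\dots,T_{im},F$ by successive noisy copies.
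- **(g)** For each $l$, the variables $F_0,\dots,F_{d-1}$ hold independent fair bits, and $K_l$ holds a noisy copy of their sum.

The remaining components depend on $\theta$.

- **(h)** For each $j$, there is a broadcast from $C_j$ with receiver $R_j^*$, in which $W$ holds a noisy copy of the bit of $R_j^*$.
- **(i)** For each terminal group $i$, there is a broadcast from $C_1$ with receiver $W$, in which $T_i^*$ does not participate.

All components are positive. Let $P_\theta$ be their product.

*Step 1: an independence that reveals $\theta$.* Let $T$ be a terminal such that $\mathbf Z\cup\{T\}$ meets every terminal group. We claim:

> (∗) If $W\perp T\mid\mathbf Z$ under $P_\theta$, then $\mathbf Z\cup\{T\}$ contains no hub, and its relays and terminals are exactly the selected ones.

Indeed, by (b) it contains no hub. By (d), it then contains at most one member of each group. By (h) and (B2), it contains each $R_j^*$. If its terminal from group $i$ were not $T_i^*$, then (B2) would give a dependence in (i).

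*Step 2: default answers.* An answer can only depend on $\theta$ if both tested variables occur in a common component of type (h) or (i). We go through these pairs.

- The pairs in (a) are always dependent.
- Two terminals can only be dependent in (h) or (i) if the hub of that component is not in $\mathbf Z$. Then they are dependent in (c).
- If a relay and a terminal are dependent in (h), then by (B1) and (B2) they are dependent in (e).
- Consider $W$ and a terminal $T$. If $\mathbf Z\cup\{T\}$ misses a terminal group, they are independent in (h) and (i), by (B1). Otherwise, by (∗), they are dependent for all but at most one $\theta$.

So every test has a default answer. Only tests of the last kind can depend on $\theta$, and (∗) shows that such a test has order at least $2r-2=2d-8$.

*Step 3: a Markovian graph in $\mathcal D_d$ exists.* Remove the variables in the following order.

1. Each unselected relay $R_{jk}$, with parents $C_j$ and $W$.
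2. Each unselected terminal. Its parents are the $r-1$ hubs, $W$, and its nearest remaining variables on the two chains in (f), of which there are at most three. This gives at most $r+3=d$ parents.
3. Each hub $C_j$, with parents $W$, $R_j^*$ and the $r$ selected terminals. No other remaining variable shares a component with it.
4. $W$, with parents $W',K_1,K_2,K_3$ and the $r-1$ selected relays. These $d$ parents account for (a) and (h). In (b), (d) and (i), the bit of $W$ is now independent of all remaining variables. Indeed, the hubs are gone, each parity has lost a member, and each broadcast in (i) has lost all participating terminals of one group.
5. $W'$, with parents $K_1,K_2,K_3$ and the $r$ selected terminals.
6. Each $K_l$, with parents $F_0,\dots,F_{d-1}$.
7. Each selected relay and each $F_i$, with the selected terminals as parents. Finally, the $r$ selected terminals in any order.

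*Step 4: every Markovian graph in $\mathcal D_d$ determines $\theta$.* Fix a removal order of such a graph. While $W'$ and all lock variables remain, (a) and (g) give each lock variable more than $d$ neighbours. Hence $W'$ is removed before any lock variable.

At that time, the neighbours of $W'$ include $K_1,K_2,K_3$ and, by (f), the first remaining terminal of each non-empty group. If $t\ge1$ terminal groups are empty, they also include $t+1$ of the $F_i$. This would give $3+(r-t)+(t+1)>d$ neighbours. So no terminal group is empty, and we have already found $d$ neighbours. By (a), $W$ must therefore have been removed earlier.

When $W$ was removed, it had the four neighbours $W',K_1,K_2,K_3$, and every terminal group was non-empty. Since $r+4>d$, some remaining terminal was not its neighbour. By (∗), the remaining relays and terminals were exactly the selected ones. Thus the graph determines $\theta$.

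Lemma 1 now gives the bound on the number of tests. The bound on the order follows from Steps 2 and 4. ∎

### A.4 Gaussian distributions

**Proof of Theorem 4.** For a Gaussian distribution, (1) holds at $W$ if and only if $W\perp Y\mid\mathrm{PA}_H(W)$ for each $Y\in\mathrm{Pre}(W)\setminus\mathrm{PA}_H(W)$. So the at most $n^{d+2}$ tests of order at most $d$ suffice.

*The distribution.* Take *core* variables $X_1,\dots,X_d$ and *leaves* $Y_1,\dots,Y_m$, with $m=n-d$. Put $\tau_j=2^{-j}/d$ and $\tau(J)=\sum_{j\in J}\tau_j$. These subset sums are distinct and smaller than $1/d$.

For a set $A$ of $d-1$ leaves, define $P_A$ as follows. The core is centred Gaussian with the positive definite precision matrix $I-\tau(A)\mathbf 1\mathbf 1^\top$. Each leaf is $Y_j=\sum_iX_i+\epsilon_j$, with independent Gaussian noise of variance $1/\tau_j$.

Condition on a set $J$ of leaves and on all but $k$ core variables. With $c=\tau(J)-\tau(A)$, the remaining core variables have precision matrix $I+c\mathbf 1\mathbf 1^\top$, and hence covariance matrix
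$$I-\frac c{1+ck}\mathbf 1\mathbf 1^\top .$$
The conditional covariance is therefore $-c/(1+ck)$ for two core variables, $1/(1+ck)$ for a core variable and a leaf, and $k/(1+ck)$ for two leaves. Consequently:

- two core variables are independent exactly when $J=A$,
- a core variable and a leaf are never independent,
- two leaves are independent exactly when the whole core is conditioned on.

So every test has a default answer. The default answers are the d-separation statements of the DAG in which the core is complete and each leaf is a child of the whole core.

*The SMR assumption holds.* Fix an ordering, and let the parents of each node be its neighbours at the time of its removal. This DAG is Markovian by the intersection property, and it is contained in every Markovian DAG with this ordering. So it suffices to compare these DAGs.

Each of them has all $dm$ edges between core and leaves. If $t$ leaves precede the last core variable, it has exactly $\binom t2$ edges between leaves. A core variable has no core parents if the leaves preceding it form the set $A$. Otherwise, all earlier core variables are its parents.

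If the first case never occurs, there are $\binom d2$ edges inside the core. If it occurs, then $t\ge d-1$. The minimum number of edges is thus $dm+\binom{d-1}2$. It is attained exactly when the leaves preceding the last core variable form the set $A$ and at most one core variable precedes the last leaf of $A$.

All these graphs lie in $\mathcal D_d$ and have the same skeleton. Their unshielded colliders are exactly the triples $X_i\to Y_j\leftarrow X_{i'}$ with $j\notin A$. Hence they are Markov equivalent (Verma and Pearl, 1990), and their equivalence class determines $A$. Lemma 1 applies with $|\Theta|=\binom{n-d}{d-1}$. ∎

### A.5 Distributions without positivity

**Proof of Theorem 5.** There are $r+1$ *groups*. Group 0 is $\{W\}$, and group $i$ is $\{B_i^0,B_i^1\}$ for $1\le i\le r$. There is also a sequence of *gates*. It starts with one gate $E_e$ for each pair $e$ of groups and ends with $S_1,\dots,S_r$. Any further variables are constant.

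Let $H$ be the DAG that has one root for each group, followed by the gates. Every gate except the first is a child of the preceding gate. In addition, $E_e$ is a child of the two roots in $e$, and $S_j$ is a child of root $j$.

*The distribution.* For $x\in\{0,1\}^r$, let $P_x$ be the product of the following components.

- Component $M_0$ is a positive distribution on a finite state space that is Markovian and faithful to $H$, which exists by Meek (1995). Every member of a group holds the value of its root.
- For $1\le i\le r$, component $M_i$ has independent fair bits $u_j$ for $j\in\{0,\dots,r\}\setminus\{i\}$. Every member of group $j$ holds $u_j$, and $S_k$ holds $\sum_{1\le j\le k,\,j\ne i}u_j$. Put $\sigma=\sum_{j\ne i}u_j$. The variable $B_i^0$ holds a fresh fair bit, and $B_i^1$ holds this bit plus $\sigma$.
- Component $N_i$ is defined like $M_i$, except that $B_i^{1-x_i}$ holds $\sigma$ and $B_i^{x_i}$ is constant.

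Only the $N_i$ depend on $x$. In $N_i$, the $r+1$ bits associated with the groups sum to zero, and any $r$ of them are independent.

To obtain a Markovian graph in $\mathcal D_3$, take $H$ with roots $W,B_1^{x_1},\dots,B_r^{x_r}$. Then add each $B_i^{1-x_i}$ as a child of $B_i^{x_i}$, $W$ and $S_r$. Every component factorises according to this graph.

*Default answers.* Suppose that $X\perp Y\mid\mathbf Z$ holds in $M_0,\dots,M_r$ but fails in $N_i$ for some $i$ and some $x$. All other tests have answers that do not depend on $x$. Put $\mathbf S=\mathbf Z\cup\{X,Y\}$.

In $N_i$, neither $X$ nor $Y$ is a function of $\mathbf Z$. So neither is a gate $E_e$ or the variable $B_i^{x_i}$. Also $B_i^{x_i}\notin\mathbf Z$, because given this variable, $M_i$ is a relabelling of $N_i$. It follows that each of $X,Y$ is either a gate $S_k$ or a member of a group that is disjoint from $\mathbf Z$. They are not in the same group, since they would then be dependent in $M_0$.

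Suppose that $\mathbf S$ contains some $S_k$. In the moral graph of the corresponding ancestral subgraph of $H$, the gates $E_e$ make the roots a clique. We show that each of $X,Y$ is connected to this clique by a path that avoids the conditioned nodes.

This is clear for group members. For a gate $S_k$, let $l<k$ be the largest index with $S_l\in\mathbf Z$, or $l=0$ if there is none. Since $S_k$ is not a function of $\mathbf Z$ in $N_i$, some group $j$ with $l<j\le k$ is disjoint from $\mathbf Z$. The path runs from $S_k$ back to $S_j$ and then to root $j$.

So $X$ and $Y$ are d-connected, and hence dependent in $M_0$. This is a contradiction. Therefore $\mathbf S$ contains no $S_k$.

The dependence in $N_i$ now forces $\mathbf S$ to meet every group. If $\mathbf S$ contained both members of a group $j$, both would lie in $\mathbf Z$. In $M_j$, the set $\mathbf Z$ would then determine the sum of the bits of $X$ and $Y$ but neither bit, which is again a contradiction.

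So $\mathbf S$ contains $W$ and exactly one member $B_j^{y_j}$ of each other group, for some $y\in\{0,1\}^r$. For any parameter $x'$ with $x'_j\ne y_j$, the test fails in the component $N_j$ of $P_{x'}$. Thus the answer is "dependent" for all parameters except possibly $y$.

*Every Markovian graph in $\mathcal D_3$ determines $x$.* Fix a removal order. Suppose that every group is still non-empty, and that the remaining gates form an initial segment containing $S_1$. The marginal of $M_0$ then corresponds to an ancestral subgraph of $H$, to which it is faithful. If we remove a gate or the last member of a group, its parents must represent all adjacent nodes in the moral graph of this subgraph.

Each root has at least $r\ge4$ adjacent nodes. Each gate other than the last remaining one has at least four: either three parents and a child, or two parents, a child and a further parent of that child. So only the last gate can be removed, and no group can be emptied. By induction, all of $S_r,\dots,S_1$ are removed before any group is emptied.

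Now let $V$ be the first variable whose removal empties a group. Suppose that some $B_i^{1-x_i}$ is still present just before this removal. Then all $r+1$ group bits of $N_i$ are present, and $V$ is the only remaining holder of one of them. This bit is determined by the other remaining variables, but it is independent of any three of them. This contradicts the bound on the in-degree.

Hence the remaining group members are exactly $W,B_1^{x_1},\dots,B_r^{x_r}$, and the graph determines $x$. Lemma 1 applies with $|\Theta|=2^r$. ∎
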